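# Linearly many basis functions suffice for the extended Ritz method on networks with independent data and uniformly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Ritz method is studied for multistage stochastic flow problems on a network with $m$ arcs. The arc costs are uniformly convex with Lipschitz gradients. Each depends on its own independent, finitely valued datum, which has a bounded effect on the gradient. It is proved that $N(\varepsilon)m$ basis functions, such as perceptrons, shared by all arcs, give an exactly admissible policy with excess cost at most $\varepsilon$ per arc. The factor $N(\varepsilon)$ depends neither on the network nor on the number of stages. Nothing is assumed about the optimal policy, whose variation can be exponential in $m$. The factor is exponential in a power of $1/\varepsilon$, which is unavoidable for bases of product functions. For one-stage quadratic problems with independent uniform coefficients and bounded mean flows, it drops to $\varepsilon^{-O(\log\log(1/\varepsilon))}$. The proofs rest on two localization theorems for electrical flows, with constants independent of the graph. Linear growth in $m$ is shown to fail for bases fixed before the network is known and, for product bases, under general linear constraints.

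## 1 Introduction

Routing traffic, replenishing stocks and operating reservoirs under uncertainty lead to flow problems whose unknown is a policy, a function of as many variables as there are random data in the network. The classical Ritz method seeks the policy in a linear space fixed in advance. The extended Ritz method [19] selects $n$ basis functions from a large set $G$, and was introduced with such problems in mind. The basic question is how fast $n$ must grow with the size of the network.

Kůrková and Sanguineti [9] bounded the error of the method in terms of $n$ and the $G$-variation of the optimal solution. This reduces the question to a property of an unknown function, which need not hold for networks: in Section 7 the variation with respect to half-spaces is exponential in the number of arcs. Their admissible sets also have nonempty interior, which flow conservation rules out. Later estimates for dynamic problems [6] rely on smoothness of an order that grows with the dimension.

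Two other lines of work avoid exponential growth under structural assumptions. Sparse polynomial approximation [4] requires the influences of successive variables to decay summably, whereas in a network all data can matter equally. Decay of sensitivity [15], [17] yields approximations by functions of few variables [18], but its constants depend on a spectral gap or a uniform constraint qualification. For general conservation laws these constants degenerate as the network grows. Without such assumptions, discarding high-order interactions gives only $n=m^{O(1/\varepsilon)}$, where $m$ is the number of arcs and $\varepsilon$ is the excess cost per arc.

In this paper we prove that
$$n\le m\exp(\varepsilon^{-C})$$
suffices for every network and every number of stages (Theorem 5.2). The assumptions concern single arcs: the data are independent and take boundedly many values, the costs are uniformly convex with Lipschitz gradients, and the data have a bounded effect on the gradients. The approximate policy conserves flow and is nonanticipative exactly. The basis depends on the network and the stages but not on the costs, so the approximate problem is convex. For one-stage quadratic problems with independent uniform coefficients and bounded mean flows, we obtain $n\le m\,\varepsilon^{-O(\log\log(1/\varepsilon))}$ (Theorem 6.2).

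The reason is that a disturbance on a typical arc is absorbed by a bounded number of other arcs, in every graph. Schild, Rao and Srivastava [16] proved a localization theorem of this kind with a loss of $\log^2 m$. Gurel-Gurevich, Nachmias and Sachdeva [7] reduced the loss to the optimal $\log m$. We prove two versions that allow a small mean-square error and have no loss depending on $m$.

- Theorem 4.3 holds simultaneously along any nested sequence of subgraphs, as multistage problems require. Its determinant argument is inspired by Lück [10] and Lyons [11].
- Theorem 6.1 holds for arbitrary resistances. It is proved by truncating the heat-kernel entropy argument of [7].

The paper is organized as follows. Section 2 collects known tools and Section 3 describes the problems. Section 4 proves localization for nested networks and Section 5 derives the main estimate. Section 6 refines it for quadratic costs. Section 7 gives lower bounds and Section 8 discusses limitations.

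## 2 Preliminaries

The Euclidean, $\ell_1$ and maximum norms are denoted by $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. For a random vector, $\|F\|=(\mathbb E|F|^2)^{1/2}$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$, and $\operatorname{abs}Z$ is the entrywise absolute value. We write $\mathbf e_f$ for a unit coordinate vector and $I_F$ for the projection onto the coordinates in $F$.

A *network* $(V,E)$ is a finite directed multigraph without loops or isolated nodes, and $m=|E|$. Its incidence matrix $B$ has columns $b_e$. A *circulation* is a solution of $Bu=0$. Conductances $a_e\ge0$ define the Laplacian $L=\sum_e a_eb_eb_e^T$. For $b$ in the range of a positive semidefinite matrix $L$,
$$b^TL^+b=\max_h\,(2b^Th-h^TLh),$$
so this quantity decreases as $L$ increases. For a Laplacian and $b=\mathbf e_v-\mathbf e_{v'}$ it is the effective resistance between $v$ and $v'$. By Thomson's principle, it is the least energy $\sum_e u_e^2/a_e$ of a unit flow between these nodes [12].

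Let $x=(x_i)_{i\in E}$ have independent coordinates, and let $x^{(i)}$ be $x$ with $x_i$ replaced by an independent copy. Every square-integrable $F$ has an orthogonal *Hoeffding decomposition* $F=\sum_{S\subseteq E}F^S$ [14, Chapter 8]. Here $F^S$ is linear in $F$ and depends only on $x_S$, and $F^\emptyset=\mathbb EF$. Moreover, $F^S=0$ if $S$ contains a variable on which $F$ does not depend, and
$$\tfrac12\|F(x)-F(x^{(i)})\|^2=\sum_{S\ni i}\|F^S\|^2. \tag{2.1}$$
Summing over $i$ gives the Efron–Stein upper bound on the variance.

**Proposition 2.1.** *The following hold.*

*(i) (Maurey–Jones–Barron, see [1].) If $f=\sum_jf_j$ is a finite sum in a Hilbert space and $\sum_j\|f_j\|\le A$, then some linear combination of $n$ of the $f_j$ lies within $A/\sqrt n$ of $f$.*

*(ii) (See [14, Chapter 9] and [3].) There is an absolute constant $\gamma\geq 1$ such that $\|P\|_{L_4}\le\gamma^k\|P\|_{L_2}$ for every polynomial $P$ of degree at most $k$, under the uniform distribution on $\{-1,1\}^m$ or on $[-1,1]^m$.*

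## 3 Stochastic network problems and the extended Ritz method

Each arc $e$ carries a flow in $\mathbb R^J$, where $J$ is any number of commodities. The flow is chosen at a stage $t(e)\in\{1,\dots,T\}$. The arc also has a datum $x_e$, revealed at a stage $s(e)\le t(e)$. The data are independent, and each takes at most $q$ real values, all with positive probability. We take $q\ge2$. Let $\mathcal F_t$ be generated by the data revealed up to stage $t$.

Fix a supply vector $d$ for which $Bu=d$ is solvable. The admissible set and the functional are
$$M=\{g:\ Bg(x)=d\text{ for all }x,\ \ g_e\text{ is }\mathcal F_{t(e)}\text{-measurable for all }e\},$$
$$\Phi(g)=\mathbb E\sum_{e}c_e(g_e(x),x_e).$$
We assume, with $\kappa\ge1$ and $\sigma>0$:

**(A1)** $c_e(\cdot,\xi)-\frac12|\cdot|^2$ is convex and $\nabla c_e(\cdot,\xi)$ is $\kappa$-Lipschitz;

**(A2)** $|\nabla c_e(u,\xi)-\nabla c_e(u,\xi')|\le\sigma$ for all $u,\xi,\xi'$.

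For a system of reservoirs, warehouses or routers, the nodes are pairs (site, period). The arcs represent storage, transfers with arbitrary lead times, and exchanges with an exterior node. A random demand or inflow $\xi\in[0,1]$ enters through a cost $c(u-\xi)$ on an exchange arc. For such a cost, (A1) implies (A2) with $\sigma=\kappa$.

The set $M$ is affine, so by (A1) there is a unique argminimum $g^o$, and
$$\tfrac12\|g-g^o\|^2\le\Phi(g)-\Phi(g^o)\le\tfrac\kappa2\|g-g^o\|^2\qquad(g\in M). \tag{3.1}$$

For a set $G$ of scalar functions of $x$, let $\operatorname{span}_nG$ consist of the sums $\sum_{k=1}^nw_k\varphi_k$ with $\varphi_k\in G$ and vectors $w_k\in(\mathbb R^J)^E$. Thus all arcs share the basis functions, as the outputs of a neural network share its hidden units. The extended Ritz method minimizes $\Phi$ over $M\cap\operatorname{span}_nG$.

We call $G$ *complete* if, for every $S\subseteq E$, the elements of $G$ that depend only on $x_S$ span all functions of $x_S$. Then $q^{|S|}$ of them suffice. Since the data take finitely many values, Heaviside perceptrons, logistic perceptrons, sines and cosines with free frequencies, and monomials each form a complete set.

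Let $E_t=\{e:t(e)\ge t\}$, and let $P_t$ be the orthogonal projection of $\mathbb R^E$ onto the circulations supported in $E_t$. It acts on each commodity separately. Put
$$\Delta_1z=\mathbb E[z|\mathcal F_1],\qquad \Delta_tz=\mathbb E[z|\mathcal F_t]-\mathbb E[z|\mathcal F_{t-1}]\quad(t\ge2).$$
A random flow $z$ lies in $M-g^o$ exactly when every $\Delta_tz$ is a circulation supported in $E_t$. The $\Delta_t$ are mutually orthogonal projections with sum the identity. Hence the orthogonal projection onto $M-g^o$ is
$$\mathbf Pz=\sum_tP_t\Delta_tz. \tag{3.2}$$

## 4 Localization of circulations in nested networks

For $\tau\in(0,1]$ and $f\in E$, define
$$\Gamma_\tau(f)=\{f\}\cup\{e:\max_t|P_t(e,f)|\ge\tau\},\qquad \ell_\tau(f)=\max_t\sum_e\min\{|P_t(e,f)|,\tau\}^2.$$
The set $\Gamma_\tau(f)$ contains the arcs that interact strongly with $f$ at some stage, and $\ell_\tau(f)$ bounds the remaining interaction. The relation $e\in\Gamma_\tau(f)$ is symmetric.

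**Lemma 4.1.** *For every $f$, $|\Gamma_\tau(f)|\le21\tau^{-4}$.*

**Proof.** The projections are nested, so $|(P_s-P_t)\mathbf e_f|^2=|P_s(f,f)-P_t(f,f)|$. These diagonal entries lie in $[0,1]$. Therefore there are at most $5\tau^{-2}$ representative stages $s$ such that each $P_t\mathbf e_f$ is within $\tau/2$ of some $P_s\mathbf e_f$. Every $e\in\Gamma_\tau(f)\setminus\{f\}$ satisfies $|P_s(e,f)|\ge\tau/2$ for some representative $s$. Each representative admits at most $4\tau^{-2}$ such arcs. □

The difficulty in bounding $\ell_\tau$ is that each arc may attain its maximum at a different stage. We compare each subnetwork with one in which current leaks to the ground.

Let $D$ be the diagonal matrix of degrees in the whole network, and let $L_t=\sum_{e\in E_t}b_eb_e^T$. For $f\in E_t$ and $\lambda\in(0,1]$, put
$$R_t(f)=b_f^TL_t^+b_f,\qquad R_t^\lambda(f)=b_f^T(L_t+\lambda D)^{-1}b_f.$$
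Then $0\le R_t^\lambda(f)\le R_t(f)\le1$.

**Lemma 4.2.** *For every network and every assignment of stages,*
$$\sum_f\max_{t:\,f\in E_t}\big(R_t(f)-R_t^\lambda(f)\big)\le19\,\lambda^{1/8}m.$$

**Proof.** Let $t_f$ attain the maximum for $f$, and put $\beta=\lambda^{1/8}$. We build a Laplacian $L$ one arc at a time, starting from zero. For $t=T,\dots,1$, first insert the arcs with $t(e)=t$, with conductance $1$. Then, for each $f$ with $t_f=t$, insert a parallel copy of $f$ with conductance $\beta$.

We follow the nonnegative potential
$$\Xi(L)=\sum_{\lambda_j>0}\log(1+\lambda/\lambda_j)=\lim_{\nu\to0}\Big[\log\frac{\det(L+\lambda D)}{\det(L+\nu D)}-k(L)\log\frac\lambda\nu\Big].$$
Here the $\lambda_j$ are the eigenvalues of $D^{-1/2}LD^{-1/2}$, and $k(L)$ is the number of connected components on $V$. Initially $\Xi=0$. When a column $b$ is inserted, write $R^\nu=b^T(L+\nu D)^{-1}b$ for the value just before the insertion. We compute the changes of $\Xi$ by the matrix determinant lemma.

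*Insertions within a component.* Let the conductance be $a$, and put $R=b^TL^+b=\lim_{\nu\to0}R^\nu$. Then $\Xi$ decreases by
$$\log\frac{1+aR}{1+aR^\lambda}\ge0.$$
When the copy of $f$ is inserted, $L_{t_f}\preceq L\preceq(1+\beta)L_{t_f}$. Hence $R_{t_f}(f)-\beta\le R\le1$ and $R^\lambda\le R^\lambda_{t_f}(f)$. The decrease is then at least
$$\frac{\beta(R-R^\lambda)}{1+\beta R}\ge\frac\beta2\big(R_{t_f}(f)-R^\lambda_{t_f}(f)-\beta\big). \tag{4.1}$$

*Insertions joining two components $U,U'$.* These have conductance $1$. Let $\operatorname{vol}U=\sum_{y\in U}D(y,y)$, and put
$$\rho=\frac1{\operatorname{vol}U}+\frac1{\operatorname{vol}U'},\qquad v=\min\{\operatorname{vol}U,\operatorname{vol}U'\}.$$
Since $\nu R^\nu\to\rho$, the change of $\Xi$ is $\log(\lambda(1+R^\lambda)/\rho)$.

We claim that for $y\in U$,
$$(L+\lambda D)^{-1}(y,y)\le\frac1{\lambda\operatorname{vol}U}+\frac2{\sqrt\lambda}. \tag{4.2}$$
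The left side is the resistance from $y$ to a ground node joined to each $y'$ with conductance $\lambda D(y',y')$. Choose a connected set $W\subseteq U$ containing $y$, with $\min\{|U|,\lceil\lambda^{-1/2}\rceil\}$ nodes. For each $y'\in W$, send the amount $D(y',y')/\operatorname{vol}W$ from $y$ to $y'$ along a spanning tree of $W$, and from there to the ground. This unit flow has energy at most $|W|-1+1/(\lambda\operatorname{vol}W)$. Either $W=U$ or $\operatorname{vol}W\ge\lambda^{-1/2}$, so (4.2) follows.

The matrix $L+\lambda D$ is block diagonal over the components. Applying (4.2) at both ends of the new arc gives $\lambda(1+R^\lambda)\le\rho+5\sqrt\lambda$. Thus $\Xi$ increases by at most
$$\log(1+5\sqrt\lambda\,v)\le\sqrt5\,\lambda^{1/4}\sqrt v.$$

For every $a\ge1$, at most $2m/a$ joins have $v\ge a$. Indeed, each such join lowers by one the number of components of volume at least $a$. A new component of this kind is either an initial single node or a union of two components of volume less than $a$. These new components are pairwise disjoint, and $\operatorname{vol}V=2m$. It follows that
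$$\sum_{\text{joins}}\sqrt v\le2m+\int_1^\infty\frac{2m}a\,\frac{da}{2\sqrt a}=4m.$$

The total increase of $\Xi$ is therefore at most $9\lambda^{1/4}m$. As $\Xi\ge0$, the total decrease is no larger. By (4.1), the sum in the lemma is at most $\beta m+18\lambda^{1/4}m/\beta=19\lambda^{1/8}m$. □

**Theorem 4.3.** *For every network, every assignment of stages and every $\tau\in(0,1]$,*
$$\sum_f\ell_\tau(f)\le44\,\tau^{1/9}m.$$

**Proof.** If $f\notin E_t$, then $P_t\mathbf e_f=0$, so let $f\in E_t$. Put
$$B_t=BI_{E_t},\qquad Q=B_t^TL_t^+B_t,\qquad Q^\lambda=B_t^T(L_t+\lambda D)^{-1}B_t.$$
Then $P_t=I_{E_t}-Q$ and $0\preceq Q-Q^\lambda\preceq I$. Hence
$$|(Q-Q^\lambda)\mathbf e_f|^2\le(Q-Q^\lambda)(f,f)=R_t(f)-R_t^\lambda(f).$$

By the maximum principle, $(L_t+\lambda D)^{-1}$ has nonnegative entries. Since $L_t$ annihilates constants, each of its columns $h$ satisfies $\sum_yD(y,y)h(y)=1/\lambda$. Also $|B_t^Th|_1\le\sum_yD(y,y)|h(y)|$. Consequently $|\mathbf e_f-Q^\lambda\mathbf e_f|_1\le3/\lambda$.

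Apply the inequality
$$\min\{|a+a'|,\tau\}^2\le2\tau|a|+2a'^2 \tag{4.3}$$
to the entries of $P_t\mathbf e_f=(\mathbf e_f-Q^\lambda\mathbf e_f)-(Q-Q^\lambda)\mathbf e_f$. Lemma 4.2 gives
$$\sum_f\ell_\tau(f)\le(6\tau/\lambda+38\lambda^{1/8})m.$$
Take $\lambda=\tau^{8/9}$. □

## 5 Rates of approximate optimization for multistage problems

The next lemma transfers localization from the matrices $P_t$ to the optimal policy of the nonlinear problem. Put $w^i=g^o(x)-g^o(x^{(i)})$.

**Lemma 5.1.** *Under (A1) and (A2), the following hold for every $i\in E$:*

*(i) $\|w^i\|\le\sigma$;*

*(ii) if $i\in F\subseteq E$ and $F'=\bigcup_{f\in F}\Gamma_\tau(f)$, then*
$$\|I_{E\setminus F'}w^i\|\le\Big(1-\frac1\kappa\Big)\|I_{E\setminus F}w^i\|+\sigma\Big(\sum_{f\in F}\ell_\tau(f)\Big)^{1/2}.$$

**Proof.** (i) By (A1), $\psi_e(u,\xi)=u-\kappa^{-1}\nabla c_e(u,\xi)$ is Lipschitz in $u$ with constant $1-1/\kappa$. Let $u^0$ be the deterministic solution of $Bu=d$ of least norm. The optimality condition $\mathbf P\nabla\Phi(g^o)=0$ gives
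$$g^o=u^0+\mathbf P\psi(g^o,x).$$

Enlarge the filtration by revealing the copy of $x_i$ at stage $s(i)$. By independence, this changes neither the conditional expectations of functions of $x$ nor those of functions of $x^{(i)}$. Subtracting the two versions of the last identity gives $w^i=\mathbf Pz$, where $\mathbf P$ is defined by (3.2) for the enlarged filtration and
$$z_e=\psi_e(g_e^o(x),x_e)-\psi_e(g^o_e(x^{(i)}),x_e^{(i)}).$$
By (A2),
$$|z_e|\le(1-1/\kappa)|w^i_e|+(\sigma/\kappa)\mathbf 1_{\{e=i\}}.$$
Thus $\|w^i\|\le\|z\|\le(1-1/\kappa)\|w^i\|+\sigma/\kappa$, and both norms are at most $\sigma$.

(ii) As $i\in F$, we have $\|\mathbf PI_{E\setminus F}z\|\le(1-1/\kappa)\|I_{E\setminus F}w^i\|$. For $f\in F$, orthogonality of the $\Delta_t$ gives
$$\|I_{E\setminus F'}\mathbf PI_{\{f\}}z\|^2=\sum_t\|\Delta_tz_f\|^2\,|I_{E\setminus F'}P_t\mathbf e_f|^2\le\ell_\tau(f)\|z_f\|^2.$$
Sum the square roots over $f\in F$, and use the Cauchy–Schwarz inequality and $\|z\|\le\sigma$. □

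We now state the main result. The passage from influences to few variables at the end of its proof is in the spirit of Friedgut [5].

**Theorem 5.2.** *For every $\kappa\ge1$ there is a constant $C=C(\kappa)$ with the following property. Let a network with $m$ arcs, its stages and the value sets of its data be given. Let $G$ be complete and $\varepsilon\in(0,1/2]$. Then there is a linear space $\mathcal V$, spanned by*
$$n\le m\,q^{\,\varepsilon^{-C}}$$
*elements of $G$, such that the following holds for all distributions of the independent data, all supplies, and all costs satisfying (A1) and (A2). The functional $\Phi$ has an argminimum $g_n$ over the policies in $M$ with all components in $\mathcal V$, and*

*(i) $\Phi(g_n)-\Phi(g^o)\le\varepsilon\sigma^2m$;*

*(ii) $\|g_n-g^o\|^2\le2\varepsilon\sigma^2m$.*

*In particular, the bound in (i) holds for the infimum of $\Phi$ over $M\cap\operatorname{span}_nG$.*

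**Proof.** Put
$$\alpha^2=\frac\varepsilon{2\kappa^3},\qquad k=\lceil\kappa\log(1/\alpha)\rceil,\qquad p=\lceil\kappa/\varepsilon\rceil.$$
Starting from $K_0=1$ and $F_0(i)=\{i\}$, define
$$\tau_j=\Big(\frac{\alpha^2}{44K_j}\Big)^9,\qquad K_{j+1}=21\tau_j^{-4}K_j,\qquad F_{j+1}(i)=\bigcup_{f\in F_j(i)}\Gamma_{\tau_j}(f).$$
By Lemma 4.1 and symmetry, each arc belongs to $F_j(i)$ for at most $K_j$ indices $i$. Theorem 4.3 therefore gives
$$\sum_i\sum_{f\in F_j(i)}\ell_{\tau_j}(f)\le44K_j\tau_j^{1/9}m=\alpha^2m.$$

Let $A_j=\big(m^{-1}\sum_i\|I_{E\setminus F_j(i)}w^i\|^2\big)^{1/2}$. By Lemma 5.1 and Minkowski's inequality, $A_0\le\sigma$ and $A_{j+1}\le(1-1/\kappa)A_j+\sigma\alpha$. Hence $A_k\le2\kappa\alpha\sigma$.

Put $H_e=\{i:e\in F_k(i)\}$, so that $|H_e|\le K_k$. Let $\mathcal S$ be the family of sets of size at most $p$ that are contained in some $H_e$. Let $\mathcal V$ be the span of all functions of $x_S$ with $S\in\mathcal S$. By completeness, it is spanned by at most $m(K_k+1)^pq^p$ elements of $G$.

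The recursion gives $88K_{j+1}/\alpha^2\le(88K_j/\alpha^2)^{37}$, whence
$$\log K_k\le37^k\log(88/\alpha^2)\le37\alpha^{-4\kappa}\log(88/\alpha^2).$$
This proves the bound on $n$.

Define $\tilde g=\sum_{S\in\mathcal S}(g^o)^S$. The mean $(g^o)^\emptyset$ solves $Bu=d$, and every other Hoeffding component of $g^o$ is a circulation. Each $(g_e^o)^S$ depends only on variables on which $g_e^o$ depends. Thus $\tilde g\in M$.

If $S\notin\mathcal S$, then either $|S|>p$ or, for every $e$, the set $S$ contains an index outside $H_e$. By (2.1),
$$\|g^o-\tilde g\|^2\le\frac1{2p}\sum_i\|w^i\|^2+\frac12\sum_e\sum_{i\notin H_e}\|w_e^i\|^2\le\frac m2\Big(\frac{\sigma^2}p+A_k^2\Big).$$
By (3.1),
$$\Phi(\tilde g)-\Phi(g^o)\le\Big(\frac\kappa{4p}+\kappa^3\alpha^2\Big)\sigma^2m\le\varepsilon\sigma^2m.$$
The restricted problem is uniformly convex on a nonempty affine set, so $g_n$ exists and (i) holds. Item (ii) follows from (3.1). □

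Smoothing extends the result to linear costs and hard capacities, at the price of a small violation of one of the two kinds of constraints.

**Corollary 5.3.** *Replace (A1) and (A2) by the following assumptions. Each $c_e(\cdot,\xi)$ is convex and lower semicontinuous, its domain is a nonempty subset of the unit ball, and $|c_e|\le1$ on that domain. Suppose $\inf_M\Phi<\infty$, and let $G$ be complete and $\varepsilon\in(0,1]$.*

*Then there are $g\in M\cap\operatorname{span}_nG$, with $n\le N(\varepsilon,q)\,m$, and a nonanticipative policy $\hat g$ with values in the domains of the costs, such that*
$$\Phi(\hat g)\le\inf_M\Phi+\varepsilon m,\qquad\|g-\hat g\|^2\le\varepsilon m.$$

**Proof.** Let $\alpha=\varepsilon/8$ and
$$\tilde c_e(u,\xi)=\min_v\Big\{c_e(v,\xi)+\frac{|u-v|^2}{2\alpha}\Big\}+\frac\alpha2|u|^2.$$
Its gradient is $(u-v)/\alpha+\alpha u$, where $v$ is the minimizer and $|v|\le1$. So $\tilde c_e/\alpha$ satisfies (A1) and (A2) with $\kappa=1+\alpha^{-2}$ and $\sigma=2\alpha^{-2}$. Theorem 5.2 gives $g$ with
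$$\tilde\Phi(g)\le\inf_M\tilde\Phi+\alpha m\le\inf_M\Phi+2\alpha m.$$
Let $\hat g_e$ be the minimizer $v$ for $u=g_e$. Then $\Phi(\hat g)+\|g-\hat g\|^2/(2\alpha)\le\tilde\Phi(g)$. Both claims follow, since finite values of $\Phi$ lie in $[-m,m]$. □

For a fixed number of stages, the network can be replaced by any sparse integer matrix.

**Corollary 5.4.** *Let $B$ be an integer matrix with $m$ columns whose absolute row and column sums are at most $a$, where $a\ge2$. Then Theorem 5.2 holds with $n\le N(\varepsilon,\kappa,q,a,T)\,m$.*

**Proof.** The network was used only to ensure that $m^{-1}\sum_f\ell_\tau(f)\to0$ uniformly as $\tau\to0$. We check this by Lück's argument [10].

Regard $A=B_t^TB_t$ as a matrix on $\mathbb R^{E_t}$. Its nonzero eigenvalues are at most $a^2$, and their product is a positive integer. So for $\lambda<1$, at most $2m\log a/\log(1/\lambda)$ of them lie in $(0,\lambda]$. The matrix $Z=(I-A/a^2)^j$ has columns of $\ell_1$-norm at most $2^j$, and
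$$\|P_t-Z\|_F^2\le m\Big(\frac{2\log a}{\log(1/\lambda)}+e^{-2j\lambda/a^2}\Big).$$
Apply (4.3) and bound the maximum over $t$ by the sum. Then choose $\lambda$ small, $j$ large and $\tau$ small, in this order. □

## 6 Refined estimates for quadratic costs

In this section there is one stage and one commodity. Let $r_e>0$ be arbitrary, let $\delta\in(0,1)$, and let $x$ be a random point of $[-1,1]^E$. We minimize
$$\Phi(g)=\mathbb E\sum_er_e(1+\delta x_e)g_e(x)^2 \tag{6.1}$$
over the set $M$ of square-integrable $g$ with $Bg=d$. Assumptions (A1) and (A2) are not imposed. Let $Y$ be the orthogonal projection onto $\{(\sqrt{r_e}\,u_e)_e:Bu=0\}$.

**Theorem 6.1.** *There is an absolute constant $C_0$ such that, for every network, all resistances $r_e$ and every $\eta\in(0,1/2]$, some symmetric matrix $Z$ satisfies*
$$\|Y-Z\|_F^2\le\eta m,\qquad\|\operatorname{abs}Z\|_{op}\le C_0\log(1/\eta).$$

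Taking $\eta=1/(2m)$ recovers the bound $\|\operatorname{abs}Y\|_{op}=O(\log2m)$ of [7].

**Proof.** Put $(\nabla h)_e=r_e^{-1/2}b_e^Th$. It suffices to approximate $\Pi=I-Y$, the projection onto the range of $\nabla$. For symmetric $Z$,
$$\|\operatorname{abs}Z\|_{op}=\max_p\sum_{e,f}|Z(e,f)|\sqrt{p_ep_f},$$
where $p$ ranges over probability vectors. The sum is convex in $Z$ and concave in $p$. By the minimax theorem, we may let $Z$ depend on $p$. At the cost of a factor $2$, assume $p_e\ge1/(2m)$. Put $w_e=\sqrt{p_e}$, and define a probability measure on $V$ by
$$\mu(v)=\tfrac12\sum_{e\ni v}p_e\ge\frac1{4m}.$$

Let $h=h_{s,v}$ solve the heat equation $\mu\,\partial_sh=-\nabla^T\nabla h$ with $h_{0,v}=\mathbf e_v/\mu(v)$. Then $\sum_y\mu(y)h(y)=1$ and $0\le h\le4m$. Expansion in eigenfunctions of $\mu^{-1}\nabla^T\nabla$ gives
$$\Pi=2\int_0^\infty\sum_v\mu(v)(\nabla h_{s,v})(\nabla h_{s,v})^T\,ds=RR^*.$$
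Here $R:L_2(2\,ds\otimes\mu)\to\mathbb R^E$ has kernel $\nabla h_{s,v}$, and $\|R\|_{op}\le1$.

Put $\theta=\eta^{20}m$ and $\ell=\log(4m/\theta)\le22\log(1/\eta)$. Let $h'=\max\{h,\theta\}$ and $h''=\min\{h,\theta\}$. The kernels $\nabla h'$ and $\nabla h''$ split $R$ as $R'+R''$.

Let $\phi\ge0$ be continuous and nondecreasing. Differentiating $\sum_y\mu(y)\int_0^{h(y)}\phi$ in $s$ shows that
$$\int_0^\infty\langle\nabla h,\nabla\phi(h)\rangle\,ds\le\phi(4m). \tag{6.2}$$
With $\phi(h)=h''$, and since $|\nabla h''|^2\le\langle\nabla h,\nabla h''\rangle$, this gives $\|R''\|_F^2\le2\theta$.

Next, the inequality $\log a-\log b\ge(a-b)/a$ gives
$$(\nabla h')_e^2\le\Big(\max_{y\in e}h(y)\Big)(\nabla h)_e(\nabla\log h')_e.$$
As $\sum_ep_e\max_{y\in e}h(y)\le2$, the Cauchy–Schwarz inequality yields
$$\langle w,\operatorname{abs}\nabla h'\rangle^2\le2\langle\nabla h,\nabla\log h'\rangle.$$
Define
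$$N=2\int_0^\infty\sum_v\mu(v)(\operatorname{abs}\nabla h')(\operatorname{abs}\nabla h')^T\,ds.$$
By (6.2) with $\phi(h)=\log(h'/\theta)$, we have $w^TNw\le4\ell$.

Put $\Lambda=32\ell/\eta$ and $F=\{e:(Nw)_e\le\Lambda w_e\}$. Then $\sum_{e\notin F}p_e\le4\ell/\Lambda$, so $|E\setminus F|\le\eta m/4$. Let
$$Z=I_FR'R'^*I_F.$$
Entrywise, $\operatorname{abs}Z\le I_FNI_F$. Thus $w^T(\operatorname{abs}Z)w\le4\ell$, which is the required bound for $p$. The Schur test also gives $\|I_FR'\|_{op}^2=\|Z\|_{op}\le\Lambda$.

The entries of $\Pi$ outside $F\times F$ have squared sum at most $2|E\setminus F|$. On $F\times F$ we have $\Pi-Z=R''R^*+R'R''^*$. Therefore
$$\|\Pi-Z\|_F^2\le\frac{\eta m}2+2\theta(1+\sqrt\Lambda)^2\le\frac{\eta m}2+256\,\ell\,\eta^{19}m\le\eta m.\qquad\square$$

**Theorem 6.2.** *Let $G$ be the set of monomials, $\varepsilon\in(0,1/2]$, and let $g^o$ be the argminimum of (6.1). There is a constant $C$, depending only on $\delta$, such that the following hold for every network and all $r_e>0$.*

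*(i) For any distribution of $x$, if $n\ge m(\log8m)^{C\log(1/\varepsilon)}$, then*
$$\inf_{M\cap\operatorname{span}_nG}\Phi\le(1+\varepsilon)\Phi(g^o).$$

*(ii) If $x$ is uniform on $[-1,1]^E$ or on $\{-1,1\}^E$, and $n\ge m(\log(8/\varepsilon))^{C\log(1/\varepsilon)}$, then*
$$\inf_{M\cap\operatorname{span}_nG}\Phi-\Phi(g^o)\le\varepsilon m\max_er_e(\mathbb Eg_e^o)^2.$$

**Proof.** Rescale flows by $\sqrt{r_e}$. Let $u$ be the rescaled optimal policy, $u^0$ the rescaled feasible flow of least norm, and $D_x=\operatorname{diag}(x)$. Optimality means
$$u=u^0-\delta YD_xu. \tag{6.3}$$
An admissible policy at distance $\rho$ from $u$ has excess cost at most $2\rho^2$.

For a vector polynomial $F$, let $[F]\in\mathbb R^E$ list the sums of the absolute coefficients of its components. Entrywise,
$$[D_xF]=[F],\qquad[F-\mathbb EF]\le2[F],\qquad[ZF]\le(\operatorname{abs}Z)[F].$$
By Proposition 2.1(i), there is a combination of $n$ monomials, with coefficients in the range of $Y$, whose distance from $YF$ is at most
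$$|[F]|_1/\sqrt n\le\sqrt{m/n}\,|[F]|. \tag{6.4}$$
Adding a constant feasible flow to such a combination gives an admissible policy. Below, $K=\lceil C_1\log(1/\varepsilon)\rceil$, with $C_1$ large in terms of $\delta$.

(i) Put $F=\sum_{k=1}^K(-\delta YD_x)^ku^0$. Then
$$\|u-u^0-F\|\le\frac{\delta^{K+1}}{1-\delta}|u^0|.$$
By Theorem 6.1, $|[F]|\le K(1+C_0\log2m)^K|u^0|$. Now use (6.4) and $\Phi(g^o)\ge(1-\delta)|u^0|^2$.

(ii) Let $\bar u=\mathbb Eu$ and $\beta=|\bar u|_\infty$. We use a centered Neumann series, as in [2]. For a matrix $Z$, put $\mathcal T_ZF=Z(D_xF-\mathbb ED_xF)$. Subtracting the mean in (6.3) gives
$$u=\sum_{k\ge0}(-\delta)^kW_k,\qquad W_k=\mathcal T_Y^k\bar u,\qquad\|W_k\|\le\beta\sqrt m.$$

We first bound $v_j=\max_{|a|\le1}\operatorname{Var}\langle a,D_xW_j\rangle$. For $x'=x^{(i)}$, induction on $j$ gives
$$D_xW_j(x)-D_{x'}W_j(x')=(x_i-x_i')\sum_{l=0}^jW_l(x)_i\,(D_{x'}Y)^{j-l}\mathbf e_i.$$
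Take the inner product with $a$. The Efron–Stein inequality, the Cauchy–Schwarz inequality and Proposition 2.1(ii) give
$$\operatorname{Var}\langle a,D_xW_j\rangle\le2(j+1)\gamma^{2j}\sum_{l=0}^j\sum_i\|(W_l)_i\|^2\,\|((YD_x)^{j-l}a)_i\|^2.$$
Here $\|(YD_x)^{j-l}a\|\le1$ and $|(W_0)_i|\le\beta$. For $l\ge1$, testing with $Y\mathbf e_i$ shows that $\|(W_l)_i\|^2\le v_{l-1}$. Hence
$$v_j\le2(j+1)^2\gamma^{2j}\max\{\beta^2,v_0,\dots,v_{j-1}\}.$$
So $v_j\le\beta^2e^{2C_2K^2}$ for $j<K$, with an absolute constant $C_2$.

Take $Z$ from Theorem 6.1 with $\eta=e^{-AK^2}$, and put $\Lambda=C_0AK^2\geq1$. Applying the definition of $v_j$ to the rows of $Y-Z$ gives
$$\|(\mathcal T_Y-\mathcal T_Z)W_j\|^2\le v_j\|Y-Z\|_F^2\le v_j\eta m.$$
The operator $\mathcal T_Z$ has norm at most $\Lambda$, and
$$\mathcal T_Y^k-\mathcal T_Z^k=\sum_{j<k}\mathcal T_Z^{k-1-j}(\mathcal T_Y-\mathcal T_Z)\mathcal T_Y^j.$$
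Let $F=\sum_{k=1}^K(-\delta\mathcal T_Z)^k\bar u$. Since $u-\bar u$ takes values in the range of $Y$,
$$\|u-\bar u-YF\|\le\beta\sqrt m\Big(\frac{\delta^{K+1}}{1-\delta}+K^2\Lambda^Ke^{(C_2-A/2)K^2}\Big).$$
For a large absolute constant $A$, the second term in parentheses is at most $e^{-K}$.

Finally, $|[F]|\le K(2\Lambda)^K\beta\sqrt m$. By (6.4), excess cost $\varepsilon m\beta^2$ is attained with
$$O\big(mK^2(2\Lambda)^{2K}/\varepsilon\big)=m\,e^{O(K\log K)}$$
monomials. □

The same bounds hold for perceptrons with a smooth nonpolynomial activation. By polarization and finite differences, a monomial of degree $k\le K$ is a uniform limit of combinations of $(k+1)2^k$ perceptrons. This substitution in the nonconstant terms preserves admissibility, because their coefficient vectors are circulations.

## 7 Lower bounds

A *product function* has the form $\prod_e\phi_e(x_e)$. Monomials, Gaussian radial units and tensor-product splines are examples. The arguments for product functions use the rank method of [13].

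**Proposition 7.1.** *Let $N\ge5$ and let $m$ be a multiple of $10N$. There are one-stage network problems with $m$ arcs, uniform binary data, $\kappa=2$ and $\sigma=4$ for which the following hold.*

*(i) If $G$ consists of product functions and $n\le m2^N/(40N)$, then every $g\in M\cap\operatorname{span}_nG$ has excess cost at least $cm/N^2$, where $c>0$ is absolute.*

*(ii) Let $\mathcal V$ be any space of functions on $\{0,1\}^m$ of dimension at most $\frac12\binom m{2N}$. For some numbering of the arcs, every admissible policy with components in $\mathcal V$ has excess cost at least $c_Nm$, where $c_N>0$ depends only on $N$.*

**Proof.** The network consists of $k=m/(10N)$ disjoint blocks, and $d=0$. In each block, two nodes are joined by $N$ paths of two arcs and by $8N$ return arcs. Path $j$ has data $x_j,y_j\in\{0,1\}$, and the derivatives of its two costs are
$$v-4x_j+\min\{1,(v-2)_+\}\qquad\text{and}\qquad v-4y_j.$$
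The return arcs ignore their data and share a cost $c_0$ with $c_0'(0)=0$. To the left of $0$, let $c_0''=1$. To the right of $0$, let $c_0''$ equal $1$ and $2$ alternately, on intervals of lengths $1/(17N)$ and $1/(18N)$ respectively.

Let $u$ be the flow on each return arc and $\pi=c_0'(u)$. For $\pi\in[0,1]$, the optimality condition on path $j$ is solved by
$$v_j=2(x_j+y_j)-\tfrac12x_jy_j-\tfrac\pi2.$$
Conservation becomes
$$8Nu+\tfrac N2c_0'(u)=\Sigma,\qquad\Sigma=\sum_j\big(2(x_j+y_j)-\tfrac12x_jy_j\big)\in\tfrac12\mathbb Z\cap[0,\tfrac72N].$$
Its solution has $0\le\pi\le2u<1$, so it gives the optimal flow. The left side grows by $1/2$ across each interval in the definition of $c_0$. Therefore
$$u=\Big(\frac1{17N}+\frac1{18N}\Big)\Sigma+\frac{1-(-1)^{x\cdot y}}{1224N}. \tag{7.1}$$

(i) Fix an arc and all data other than the $y$-variables of the $k$ blocks. The resulting function of the $y$-variables, for the policy $g$, lies in a space of dimension at most $n$ that does not depend on these choices. Add the affine functions to obtain a space $\mathcal W$ of dimension at most $n+1+kN$.

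The functions $(-1)^{x\cdot y}$ of $y$, taken over all blocks and all $x\ne0$, are $k(2^N-1)$ orthonormal functions. Their squared distances from $\mathcal W$ sum to at least
$$k(2^N-1)-\dim\mathcal W\ge k2^{N-1}.$$
As $\Sigma$ is affine in $y$, (7.1) gives $\|g-g^o\|^2\ge8N(1224N)^{-2}k/2$. Apply (3.1).

(ii) Number the arcs at random. Let $Q$ project onto the Walsh functions of degree $2N$. By (7.1), $Qu$ is a uniformly random Walsh function of that degree, multiplied by $\pm2^{-N}/(1224N)$. Such a Walsh function has mean squared distance at least $1/2$ from $Q\mathcal V$. Sum over the return arcs and apply (3.1). □

Item (i) shows that product bases need $n\ge m\exp(c'\varepsilon^{-1/2})$ for small $\varepsilon$. Item (ii) shows that, for a basis chosen before the network is known, no power of $m$ independent of $\varepsilon$ suffices.

The function $(-1)^{x\cdot y}$ has correlation $2^{-\Omega(N)}$ with every half-space [8]. So for a single block, (7.1) has variation $2^{\Omega(m)}$ with respect to half-spaces, although Theorem 5.2 applies to it.

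Convexity and independence alone do not give Theorem 5.2.

**Proposition 7.2.** *For every integer $k\geq1$ there is $c_k>0$ with the following property. For infinitely many $m$, there is a one-stage problem with uniform binary data, $\kappa=3$, $\sigma=2$, and a general linear constraint in place of $Bu=d$, in which every admissible combination of at most $c_km^k$ product functions has excess cost at least $c_km$.*

**Proof.** Let $N$ be a power of two, and let $H(e,f)=N^{-1/2}(-1)^{e\cdot f}$ be the Walsh matrix. Let $A$ be block tridiagonal on $2k$ layers of size $N$, with diagonal blocks $I/2$ and adjacent blocks $H/4$. Then $0\preceq A\preceq I$, so
$$\begin{pmatrix}A&\sqrt{A-A^2}\\ \sqrt{A-A^2}&I-A\end{pmatrix}$$
is an orthogonal projection of $\mathbb R^m$, where $m=4kN$. Constrain policies to its range.

Let $x_e=\pm1$, $0<\delta\le1/2$ and $c_e'(u,x_e)=2(u-\delta x_e\phi_e(u))$. Here $\phi_e=1$ on layer $1$, $\phi_e=\sin$ on the other layers, and $\phi_e=0$ on the remaining coordinates.

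On the layers, optimality reads $u=\delta AD_x\phi(u)$. For $j\ge2$ this gives
$$|u_{\ge j}|\le\delta\big(|\phi(u_{j-1})|+|u_{\ge j}|\big),$$
and hence $|u_j|\le(2\delta)^{j-1}\sqrt N$.

Put $z_1=(1,\dots,1)$ and $z_{j+1}=HD_{x_j}z_j$, where $x_j$ denotes the data of layer $j$. Conditionally on $z_j$, each entry of $z_{j+1}$ is a Rademacher sum of variance $1$. Its fourth moment is thus at most $3$. Using $|\sin a-a|\le a^2$, induction gives
$$\|u_j-(\delta/4)^{j-1}z_j\|\le C_k\delta^j\sqrt N\qquad(2\le j\le2k),$$
with $C_k$ independent of $N$ and $\delta$.

Arrange the coefficients of $z_{2k}$ as a matrix. Its columns are the odd-layer indices $(f_1,f_3,\dots,f_{2k-1})$. Its rows are $(f_2,f_4,\dots,f_{2k})$, the last being the output index. The entries are a constant multiple of
$$(-1)^{f_1\cdot f_2+f_3\cdot(f_2+f_4)+\dots+f_{2k-1}\cdot(f_{2k-2}+f_{2k})}.$$
This is a Hadamard matrix of order $N^k$, so its singular values are equal.

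A combination of $n$ product functions has rank at most $n$ across the same splitting of the variables. If $n\le N^k/2$, its distance from $z_{2k}$ is at least $\sqrt{N/2}$. Choose $\delta$ small in terms of $k$ and apply (3.1). □

## 8 Discussion

For network problems with independent data and uniformly convex costs, the efficiency of the extended Ritz method follows from the conservation law, without a hypothesis on the variation of the solution. The freedom to choose the basis is necessary, by Proposition 7.1(ii). By Theorem 5.2 it can be exercised once for each network and assignment of stages, using only the matrices $P_t$.

The results have several limitations. Errors are summed over the arcs and need not be small on every arc. The number $n$ counts basis functions, each of which carries a vector of outer weights. The constants in Theorem 5.2 are far too large for numerical use. All decisions at a given stage share the same information. Corollary 5.3 does not enforce capacities and conservation exactly at the same time.

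Two questions remain open here: whether Theorem 6.2(ii) holds with $n=m\varepsilon^{-C}$, and whether the bound in Corollary 5.4 can be made independent of the number of stages.
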